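# A Fourth-Root Law for the Column Iteration of the Greedy Block Extended Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear convergence bounds for the greedy block extended Kaczmarz method become void as the smallest nonzero singular value tends to zero. This paper studies the rate that remains for its column iteration with relaxation parameter $\rho\in(0,1)$. In the worst case over problems of all sizes, the squared error divided by $\|A\|_F^2\|x_{LS}\|^2$ decays algebraically, and its exponent is shown to equal $\rho^{1/4}/\ln(e/\rho)$ up to absolute constant factors. For small $\rho$ this is far above the order $\rho^{1/2}$, which is sharp for the weak greedy algorithm with the same threshold. However, for every $\rho<1$ the exponent is strictly below that of single-column greedy selection, and for $\rho=1/2$ it lies between $0.261$ and $0.304$. The examples depend on the prescribed number of steps. On them the solution iterates are also slow, while the randomized extended Kaczmarz method converges at a linear rate independent of that number.

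**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Weak greedy algorithm · Lower bound

**Mathematics Subject Classification** 65F10 · 65F20 · 41A25

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have no zero row or column, let $b\in\mathbb R^m$, and let $x_{LS}=A^\dagger b$ be the minimum norm solution of

$$\min_{x\in\mathbb R^n}\|b-Ax\|^2. \tag{1.1}$$

All vector norms are Euclidean, and exact arithmetic is assumed.

Extended Kaczmarz methods solve (1.1) by two coupled iterations. A column iteration drives $z^{(k)}$ to $z^*=b-Ax_{LS}$, and a row iteration is applied to $Ax=b-z^{(k)}$. The randomized extended Kaczmarz (REK) method was introduced in [21] and analyzed further in [6]. Block versions without pseudoinverses were given in [7, 18, 20].

Greedy selection was combined with the Kaczmarz method in [1, 13], and average block projections were studied in [3, 12]. Ke, Li and Yin [8] used both techniques in the greedy block extended Kaczmarz (GBEK) method. For its column iteration with relaxation parameter $\rho$, they state a convergence factor of about $1-\rho\sigma_r^2(A)/\|A\|_F^2$, where $\sigma_r(A)$ is the smallest nonzero singular value. Such a factor says little for nearly singular problems. Sublinear bounds have recently been studied for the randomized and the cyclic Kaczmarz methods [4, 19]. To see what the GBEK method can guarantee without $\sigma_r(A)$, define

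$$E_k(\rho)=\sup\frac{\|z^{(k)}-z^*\|^2}{\|A\|_F^2\|x_{LS}\|^2},\qquad \alpha(\rho)=\sup\{\alpha\ge0:E_k(\rho)=O(k^{-\alpha})\},$$

where the first supremum is over problems of all sizes with $x_{LS}\ne0$.

The closest earlier results belong to greedy approximation, where the error is measured against $\sum_j|x_j|\|A_{(j)}\|$ and $A_{(j)}$ is the $j$-th column. Projecting along one farthest column is matching pursuit. The exponent $1/3$ of DeVore and Temlyakov [5] for its squared error was improved by Sil'nichenko [15] to

$$\alpha_{MP}=\frac{\beta_1}{2+\beta_1}\approx0.365,\qquad\text{where }\beta_1>1,\quad(1+\beta_1)^{1/(2+\beta_1)}=\frac{(1+\beta_1)^2}{\beta_1(2+\beta_1)}. \tag{1.2}$$

Klusowski and Siegel [9] proved that this value is sharp. Projecting along an arbitrary single column of the GBEK block is the weak greedy algorithm with weakness $\rho^{1/2}$. Temlyakov [17] obtained the exponent $\rho^{1/2}/(2+\rho^{1/2})$ for it, and Livshitz and Temlyakov [11] showed that the order $\rho^{1/2}$ cannot be improved; see also [16]. The same threshold appears in the stagewise pursuits of [2].

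One might therefore expect $\alpha(\rho)$ to have order $\rho^{1/2}$. It is proved here that, with absolute constants,

$$\alpha(\rho)\asymp\frac{\rho^{1/4}}{\ln(e/\rho)},\qquad 0<\rho<1 .$$

The gain comes from comparing two blocks: the threshold causes a loss in at most one of the two directions. Conversely, this is essentially the only constraint on the iterates, which leads to matching examples. It is also shown that $\alpha(\rho)<\alpha_{MP}$ for every $\rho<1$, and that $0.261<\alpha(1/2)<0.304$ for the value used in the experiments of [8].

Section 2 recalls the method and proves the error bounds. Section 3 constructs the worst-case examples, and Sect. 4 gives the conclusions.

## 2 The Greedy Block Extended Kaczmarz Method and Its Convergence

The method of [8] is restated in Algorithm 1, where $A^{(i)}$ is the $i$-th row of $A$. An update is skipped if its vector $g$ or $r$ is zero.

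**Algorithm 1** (The GBEK method [8])

**Require:** $A$, $b$, $x^{(0)}=0$, $z^{(0)}=b$ and $\rho,\rho_x\in(0,1]$. For $k=0,1,2,\dots$:

1. Set $g=A^Tz^{(k)}$ and $\mathcal J_k=\{j: g_j^2/\|A_{(j)}\|^2\ge\rho\max_l g_l^2/\|A_{(l)}\|^2\}$.
2. Set $\tilde\eta_k=\sum_{j\in\mathcal J_k}g_je_j$ and $z^{(k+1)}=z^{(k)}-\dfrac{\|\tilde\eta_k\|^2}{\|A\tilde\eta_k\|^2}A\tilde\eta_k$.
3. Set $r=b-z^{(k+1)}-Ax^{(k)}$ and $\mathcal I_k=\{i: r_i^2/\|A^{(i)}\|^2\ge\rho_x\max_l r_l^2/\|A^{(l)}\|^2\}$.
4. Set $\eta_k=\sum_{i\in\mathcal I_k}r_ie_i$ and $x^{(k+1)}=x^{(k)}+\dfrac{\|\eta_k\|^2}{\|A^T\eta_k\|^2}A^T\eta_k$.

Throughout this section, write

$$\nu=\rho^{-1/4},\quad u_k=z^{(k)}-z^*,\quad a_k=\|u_k\|^2,\quad \Delta_k=u_k-u_{k+1},\quad s_k=\|\Delta_k\|^2 .$$

Note that $u_k\in R(A)$ and $A^Tu_k=A^Tz^{(k)}$. For $u_k\ne0$, put

$$W_k=\|A_{:,\mathcal J_k}\|_F^2,\qquad \theta_k=\frac{\|\tilde\eta_k\|}{\sqrt{W_k}},\qquad d_k=\frac{A\tilde\eta_k}{\|\tilde\eta_k\|\sqrt{W_k}} .$$

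Then $\|d_k\|\le1$ and $\langle u_k,d_k\rangle=\theta_k$. Since $\Delta_k$ is the orthogonal projection of $u_k$ onto $d_k$,

$$\Delta_k=\frac{s_k}{\theta_k}d_k,\qquad s_k=\langle u_k,\Delta_k\rangle=a_k-a_{k+1}\ge\theta_k^2. \tag{2.1}$$

The analysis rests on the following comparison of two blocks.

**Lemma 1** *Let $u_k,u_l\neq0$. Then $|A_{(j)}^Tu_k|\le\nu^2\theta_k\|A_{(j)}\|$ for all $j$, and*

$$|\langle u_k,d_l\rangle|\le\nu^2\theta_k,\qquad\qquad |\langle u_k,d_l\rangle|\le\theta_k\quad\text{if }W_l\ge W_k. \tag{2.2}$$

*Consequently,*

$$|\langle u_k,\Delta_l\rangle|\,|\langle u_l,\Delta_k\rangle|\le\nu^2s_ks_l. \tag{2.3}$$

*Proof* Let $w_j=\|A_{(j)}\|^2$, $\delta_j=|A_{(j)}^Tu_k|/\|A_{(j)}\|$ and $\tau=\rho\max_j\delta_j^2$. The number $\theta_k^2$ is the $w$-weighted mean of $\delta_j^2$ over $\mathcal J_k$. Hence $\theta_k^2\ge\tau$, that is, $\max_j\delta_j\le\nu^2\theta_k$. The Cauchy–Schwarz inequality gives

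$$\langle u_k,d_l\rangle^2\le\frac1{W_l}\sum_{j\in\mathcal J_l}w_j\delta_j^2,$$

and the first bound in (2.2) follows. The block $\mathcal J_k$ consists of exactly those $j$ with $\delta_j^2\ge\tau$. Thus, if $W_l\ge W_k$,

$$\sum_{j\in\mathcal J_l}w_j(\delta_j^2-\tau)\le\sum_{j\in\mathcal J_k}w_j(\delta_j^2-\tau)=W_k(\theta_k^2-\tau)\le W_l(\theta_k^2-\tau),$$

which proves the second bound. It applies to at least one of the pairs $(k,l)$ and $(l,k)$, so (2.1) yields (2.3). □

By (2.3), one of the two inner products loses at most the factor $\nu$, rather than $\nu^2$. The next theorem uses only the better one of each pair. Inequalities of this form were used by Sakai [14] for products of finitely many fixed projections.

**Theorem 1** *For every $\rho\in(0,1]$ and $0\le p\le q$, the GBEK method satisfies*

$$\|z^{(p)}-z^{(q)}\|^2\le6\rho^{-1/4}(a_p-a_q). \tag{2.4}$$

*Proof* Use induction on $q-p$, the case $q=p$ being trivial. We may assume $u_{q-1}\ne0$, since otherwise $u_q=u_{q-1}$.

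Start from $(i,j)=(p,q)$ and make the following moves while $i<j$. If $|\langle u_i,\Delta_{j-1}\rangle|\le\nu s_{j-1}$, then

$$\langle u_i,u_j\rangle\ge\langle u_i,u_{j-1}\rangle-\nu s_{j-1}, \tag{2.5}$$

and we lower $j$ by one. Otherwise (2.3) gives $|\langle u_{j-1},\Delta_i\rangle|\le\nu s_i$, so

$$\langle u_i,u_j\rangle\ge\langle u_{i+1},u_j\rangle-\nu s_i-\langle\Delta_i,\Delta_{j-1}\rangle, \tag{2.6}$$

and we raise $i$ by one. The process ends at some pair $(h,h)$. When $i=j-1$ the first case occurs, so the last move lowers $j$.

For each $j\in\{h+1,\dots,q\}$, the moves (2.6) made with this $j$ take $i$ from some $i'$ to some $i''$, where $p\le i'\le i''<q$. Their last terms telescope, and the induction hypothesis gives

$$|\langle u_{i'}-u_{i''},\Delta_{j-1}\rangle|\le\sqrt{6\nu(a_{i'}-a_{i''})s_{j-1}}\le\frac{\sqrt{6\nu}}2\,(a_{i'}-a_{i''}+s_{j-1}).$$

Summed over $j$, the expressions in the last parentheses give $D:=a_p-a_q$. Adding (2.5) and (2.6) over all moves, we obtain

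$$\langle u_p,u_q\rangle\ge a_h-\Big(\nu+\frac{\sqrt{6\nu}}2\Big)D .$$

Since $a_h\ge a_q$ and $\nu\ge1$, it follows that $\|u_p-u_q\|^2\le(1+2\nu+\sqrt{6\nu})D\le6\nu D$. □

Theorem 1 is now combined with the device of [5, 17], which tracks the sum of the coefficients used so far.

**Theorem 2** *Let $\rho\in(0,1]$, let $x$ be any solution of (1.1), and put*

$$B=\sum_{j=1}^n|x_j|\|A_{(j)}\|\le\|A\|_F\|x\|,\qquad\gamma=\min\Big\{\nu^2,\ 7\nu\ln\Big(1+\frac{2\nu}7\Big)\Big\}.$$

*Then, for all $K\ge0$,*

$$\|z^{(K)}-z^*\|^2\le B^2\Big(1+\frac{\rho K}4\Big)^{-1/(1+2\gamma)}. \tag{2.7}$$

*Proof* Assume $a_K>0$ and scale $b$ so that $B=1$. Then $u_0=Ax$ has norm at most one. Let $M_p=1+\sum_{l<p}s_l/\theta_l$. From $u_p=Ax-\sum_{l<p}(s_l/\theta_l)d_l$ and Lemma 1,

$$\langle u_k,u_p\rangle\le\nu^2\theta_kM_p. \tag{2.8}$$

We show that both candidates for $\gamma$ satisfy

$$\theta_k\ge\frac{a_k^{1+\gamma}}{2\nu^2},\qquad 0\le k<K. \tag{2.9}$$

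First let $\gamma=\nu^2$; this part is the argument of [17]. Taking $p=k$ in (2.8) gives $\theta_k\ge a_k/(\nu^2M_k)$, and hence

$$M_{k+1}/M_k\le1+\nu^2(1-a_{k+1}/a_k)\le(a_k/a_{k+1})^{\gamma}.$$

Thus $M_k\le a_k^{-\gamma}$, and (2.9) follows.

Next let $\gamma=7\nu\ln(1+2\nu/7)$ and $\delta=1/(7\nu)$. Divide $\{0,\dots,K\}$ into consecutive phases, where the phase starting at $p$ consists of all $k\ge p$ with $a_k\ge(1-\delta)a_p$. Within this phase, Theorem 1 gives

$$2\langle u_k,u_p\rangle\ge2a_p-(6\nu+1)(a_p-a_k)\ge a_p,$$

so $\theta_k\ge a_p/(2\nu^2M_p)$ by (2.8). If the next phase starts at $q$, then $t=1-a_q/a_p>\delta$. Bernoulli's inequality yields

$$\frac{M_q}{M_p}\le1+2\nu^2t\le(1+2\nu^2\delta)^{t/\delta}=e^{\gamma t}\le\Big(\frac{a_p}{a_q}\Big)^{\gamma}.$$

Therefore $M_p\le a_p^{-\gamma}$ at the start of every phase, and (2.9) follows from $a_p\ge a_k$.

By (2.1) and (2.9), $a_{k+1}\le a_k(1-\rho a_k^{1+2\gamma}/4)$. Hence $a_{k+1}^{-(1+2\gamma)}\ge a_k^{-(1+2\gamma)}+\rho/4$, and summation proves (2.7). □

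**Remark 1** The proofs remain valid if the relaxation parameter varies from step to step within $[\rho,1]$. With $A^T$ in place of $A$, they also apply to the row iteration run alone on a consistent system.

## 3 Worst-Case Examples

This section first shows that sequences obeying (2.2), together with some regularity conditions, can be reproduced by Algorithm 1. Two such sequences are then constructed. The general plan of building the iterates first and reading off the dictionary follows [9, 11]. Here the whole block must be controlled at every step.

**Definition 1** Let $\Lambda\ge1$, $q>0$ and $q^2<a<1$. A *$(\Lambda,a,q)$-template* consists of linearly independent vectors $v_0,v_1,\dots$ in a real Hilbert space, numbers $\theta_k>0$, and a strict total order $\succ$ on the indices. With $D_k=v_k-v_{k+1}$ and $d_k=\theta_kD_k/\|D_k\|^2$, the following must hold for some $C\ge1$ and some integer $L\ge1$.

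- **(T1)** $\langle v_{k+1},D_k\rangle=0$ for all $k$.
- **(T2)** $|\langle v_k,d_l\rangle|\le\Lambda\theta_k$ for all $k,l$, and $|\langle v_k,d_l\rangle|\le\theta_k$ if $l\succ k$.
- **(T3)** $|\langle v_k,v_0\rangle|\le C\theta_k$ and $\theta_k\le C\operatorname{dist}(v_k,\operatorname{span}\{v_l:l\ne k\})$ for all $k$.
- **(T4)** $\|v_{jL}\|^2=a^j$, $\theta_{jL}=q^j$, and $\theta_k\ge q^j$ for $jL\le k<(j+1)L$.

The *exponent* of the template is $\ln(1/a)/\ln(a/q^2)$.

The order $\succ$ will be encoded in the column norms. Let $t=\sqrt\rho<1$. Let $g_1,\dots,g_P$ be vectors of norm less than one, all orthogonal to a unit vector $f_0$. For $Q\ge2$, let $A_Q$ have the $2P$ columns

$$Q^{-(i-1)/2}\Big(g_i\pm\sqrt{1-\|g_i\|^2}\,f_0\Big),\qquad i=1,\dots,P. \tag{3.1}$$

Call $|\langle u,g_i\rangle|$ the *correlation* of $g_i$ at $u$, and call $t\max_l|\langle u,g_l\rangle|$ the *threshold*. We say that $u$ *selects* $g_i$ if the correlation of $g_i$ is strictly above the threshold and those of $g_1,\dots,g_{i-1}$ are strictly below it.

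**Lemma 2** *Let $\bar u_0=b\perp f_0$. Suppose that each $\bar u_k$ selects some $g_i$, and that $\bar u_{k+1}$ is the projection of $\bar u_k$ onto $g_i^\perp$. Then, for every fixed $k$, the iterate $z^{(k)}$ for $(A_Q,b)$ tends to $\bar u_k$ as $Q\to\infty$.*

*Proof* At a point $z\perp f_0$, the two columns of a pair in (3.1) enter the block together. The step direction is therefore proportional to

$$\sum_lQ^{-l}\langle z,g_l\rangle g_l,$$

where $l$ runs over the indices whose correlation reaches the threshold. In particular, the iterates stay orthogonal to $f_0$.

Suppose that $z^{(k)}\to\bar u_k$ and that $\bar u_k$ selects $g_i$. For large $Q$, the smallest index in the sum is $i$. After multiplication by $Q^i$, the direction tends to $\langle\bar u_k,g_i\rangle g_i\ne0$. Hence $z^{(k+1)}\to\bar u_{k+1}$. □

Write $\mathrm{RSE}_k=\|x^{(k)}-x_{LS}\|^2/\|x_{LS}\|^2$. By the REK method we mean Algorithm 1 with each block replaced by one index, drawn with probability proportional to the squared column or row norm. The estimate of Du [6] (see also [20, Remark 3.6]) implies that it satisfies

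$$\mathbb E\,\mathrm{RSE}_k\le(k+1)\big(1-\sigma_r^2(A)/\|A\|_F^2\big)^k. \tag{3.2}$$

**Theorem 3** *Suppose that a $(\Lambda,a,q)$-template with exponent $\alpha$ exists, and let $0<\rho<\Lambda^{-2}$. Then there is $c\in(0,1)$ such that, for every $K\ge2$, some consistent problem with $m,n=O(\ln K)$ has the following properties.*

*(i) The GBEK method satisfies $\|z^{(K)}-z^*\|^2\ge cK^{-\alpha}\|A\|_F^2\|x_{LS}\|^2$. In particular, $\alpha(\rho)\le\alpha$.*

*(ii) For every $\rho_x\in(0,1]$ and $k<K$, it satisfies $\max\{\mathrm{RSE}_k,\mathrm{RSE}_{k+1}\}\ge cK^{-\alpha}/9$.*

*(iii) The REK method satisfies $\mathbb E\,\mathrm{RSE}_k\le2(k+1)(1-c)^k$ for all $k\le K$.*

*The constants depend only on $\rho$ and the template.*

*Proof* Fix $\lambda\in(t\Lambda,1)$. Let $j$ be the least integer with $(a/q^2)^j\ge8K$, and put $T=jL$ and $\sigma=\lambda\theta_T/\|v_T\|$. The norms $\|v_k\|$ decrease by (T1), so (T4) gives

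$$8K\sigma^2\le1,\qquad\|v_T\|^2\ge a(8K)^{-\alpha},\qquad\sigma\|v_k\|\le\lambda\theta_k\quad(k\le T). \tag{3.3}$$

For $k<T$, choose $\lambda<\mu_k<\lambda_k<1$ such that $\lambda_l<\mu_k$ whenever $l\succ k$ and $l<T$. By (T3), there are vectors $w_k$ with $\|w_k\|\le C$, $\langle v_k,w_k\rangle=\theta_k$ and $\langle v_l,w_k\rangle=0$ for $l\ne k$. Adjoin orthonormal vectors $f,f_0$ orthogonal to the template space. List the following $P=2T+3$ vectors in the order shown:

1. the vector $t\lambda v_0/(2C)$;
2. the vectors $h_+$ and $h_-$, where $h_\pm=\sigma v_T/\|v_T\|\pm f$;
3. the vectors $\lambda_kd_k$ for $k<T$, with $l$ placed before $k$ if $l\succ k$;
4. the vectors $\mu_kw_k/t$ for $k<T$.

The last group serves only to set the threshold. At $v_k$ with $k<T$, the vector $\mu_kw_k/t$ has correlation $\mu_k\theta_k/t>\Lambda\theta_k$, and all other correlations are at most $\Lambda\theta_k$. The threshold is thus $\mu_k\theta_k$. The vector $\lambda_kd_k$ has correlation $\lambda_k\theta_k>\mu_k\theta_k$. All vectors before it are strictly below the threshold, by (T3), (3.3) and (T2). So $v_k$ selects $\lambda_kd_k$, and the projection gives $v_{k+1}$.

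At $v_T$, both $h_\pm$ have correlation $\lambda\theta_T$, and the threshold lies in $[t\lambda\theta_T,t\Lambda\theta_T]$. The first vector has correlation at most $t\lambda\theta_T/2$. Hence $h_+$ is selected.

From then on the point has the form $u=\kappa v_T+\varphi f$ and is orthogonal to one of $h_\pm$. The other one has correlation $2|\kappa|\lambda\theta_T$. The first vector has correlation at most $|\kappa|t\lambda\theta_T/2$, and all remaining vectors at most $|\kappa|\Lambda\theta_T$. Thus $h_-$ and $h_+$ are selected alternately. Each projection along $h_\pm$ lowers $\|u\|^2$ by at most $4\sigma^2\|u\|^2$, so $u$ and $\kappa$ never vanish. By (3.3), the sequence starting from $\bar u_0=b:=v_0$ satisfies

$$\|\bar u_K\|^2\ge(1-4\sigma^2)^K\|v_T\|^2\ge\frac a2(8K)^{-\alpha}. \tag{3.4}$$

Multiply the listed vectors by $t/(4C)$ and call them $g_1,\dots,g_P$. This changes no selection. Now $\|g_i\|\le1/2$ and $g_1=\omega b$, where $\omega=t^2\lambda/(8C^2)$ does not depend on $K$. Identify the span of $f_0,g_1,\dots,g_P$ with $\mathbb R^m$, using an orthonormal basis in which $b$ has no zero coordinate, and take $A=A_Q$.

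The vector $x^\circ=(e_1+e_2)/(2\omega)$ solves $A_Qx=b$, and $\|A_Q\|_F^2\le4$. Hence $A_Q$ has no zero row, $z^*=0$, and $\|A\|_F^2\|x_{LS}\|^2\le2/\omega^2$. For large $Q$, Lemma 2 and (3.4) prove (i) with $c=a8^{-\alpha}\omega^2/8$.

For (ii), the weighted mean of the squared row distances over $\mathcal I_k$ is at least their weighted mean over all rows. Therefore, if the residual $r$ in step 3 is nonzero,

$$\|x^{(k+1)}-x^{(k)}\|=\frac{\|\eta_k\|^2}{\|A^T\eta_k\|}\ge\frac{\|\eta_k\|}{\|A_{\mathcal I_k,:}\|_F}\ge\frac{\|r\|}{\|A\|_F}.$$

Here $A^T\eta_k\neq0$, because $r\in R(A)$ and $\eta_k^Tr>0$. Since $z^{(k+1)}-z^*=-r-A(x^{(k)}-x_{LS})$, in all cases

$$\|z^{(k+1)}-z^*\|\le\|A\|_F\big(2\|x^{(k)}-x_{LS}\|+\|x^{(k+1)}-x_{LS}\|\big).$$

The left side is at least $\|z^{(K)}-z^*\|$, so (ii) follows from (i).

For (iii), $A_Q$ tends to a matrix $A_\infty$ with two nonzero columns, no zero row, and $\sigma_r^2(A_\infty)/\|A_\infty\|_F^2=\omega^2\ge c$. Moreover $A_Q^\dagger b\to x^\circ=A_\infty^\dagger b$, because $\|A_Q^\dagger b\|\le\|x^\circ\|$ and every limit point solves $A_\infty x=b$.

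The expectation of $\mathrm{RSE}_k$ is a finite sum over index sequences. Along each sequence the iterates converge as $Q\to\infty$, since the column directions are fixed and the rows have nonzero limits. The sequences using any column other than the first two have probability tending to zero. Thus the expectation converges to that for $A_\infty$, and (3.2) proves (iii) for large $Q$. □

**Remark 2** Statement (i) also holds with unit columns if the bound on $n$ is dropped. Take an integer $Q$, and replace each column in (3.1) by $Q^{P-i}$ normalized copies. This changes neither $z^{(k)}$ nor $\|A\|_F\|x_{LS}\|$.

The first template is intended for moderate $\rho$. In it, later steps always come first in the order $\succ$.

**Example 1** Let $\beta\ge0.8$, and put

$$s=\frac{(1+\beta)^2}{\beta(2+\beta)},\qquad\Lambda(\beta)=\frac{s^{2+\beta}}{1+\beta}.$$

There is a sequence of templates whose constants $\Lambda$ tend to $\max\{1,\Lambda(\beta)\}$ and whose exponents tend to $\beta/(2+\beta)$.

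*Proof* For a large integer $J$, set

$$\tau=\ln s,\quad\varepsilon=\tau/J,\quad y=e^\varepsilon,\quad a=1-\beta(y-1),\quad q=a/y.$$

Let $\kappa_j=1+\beta-\beta y^j$ for $0\le j\le J$, and $\kappa_j=\kappa_Jq^{j-J}$ for $j>J$. Then

$$\kappa_0=1,\qquad\kappa_1=a,\qquad\kappa_J=\frac{\beta s}{1+\beta}=\beta(1+\beta)(s-1).$$

Take $\theta_k=q^k$ and $L=1$, let $l\succ k$ mean $l>k$, and prescribe

$$\langle v_k,v_{k+j}\rangle=a^k\kappa_j,\qquad k,j\ge0. \tag{3.5}$$

The existence of these vectors is shown below. Conditions (T1), (T4) and the first part of (T3) are immediate. For $j\ge1$,

$$\frac{\langle v_k,d_{k+j}\rangle}{\theta_k}=\frac{\kappa_j-\kappa_{j+1}}{(1-a)y^j},\qquad-\frac{\langle v_{k+j},d_k\rangle}{\theta_{k+j}}=\frac{a\kappa_{j-1}-\kappa_j}{(1-a)q^j}.$$

The first quotient equals $1$ for $j<J$. For $j\ge J$ it lies in $(0,1/y]$, because $1-q=(1+\beta)(y-1)/y$. The second quotient equals $(1+\beta)(y^{j-1}-1)q^{-j}$ for $j\le J$, and $\kappa_J/(\beta q^J)$ for $j>J$. So (T2) holds with $\Lambda=\max\{1,\kappa_J/(\beta q^J)\}$. As $J\to\infty$, we have $a^J\to s^{-\beta}$ and $q^J\to s^{-1-\beta}$, which gives the two stated limits.

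The prescribed Gram matrix of the vectors $a^{-k/2}v_k$ is the Toeplitz matrix with entries $\phi_j=\kappa_{|j|}a^{-|j|/2}$. It suffices to show that its continuous symbol $\hat\phi(\xi)=\sum_{j\in\mathbb Z}\phi_j\cos j\xi$ is positive. The matrix is then bounded below by a positive multiple of the identity. This gives both the existence of the vectors and the second part of (T3).

Let $r=q/\sqrt a=\sqrt a/y<1$. Then $\phi_j=(1+\beta)a^{-j/2}-\beta r^{-j}$ for $0\le j\le J$, and $\phi_j=\phi_Jr^{j-J}$ for $j\ge J$. Define

$$\psi_j=(r+r^{-1})\phi_j-\phi_{j-1}-\phi_{j+1},\qquad\text{so that}\qquad\hat\psi(\xi)=(r+r^{-1}-2\cos\xi)\hat\phi(\xi).$$

We have $\psi_j=0$ for $|j|>J$, and $\psi_0=r+r^{-1}-2\sqrt a=\beta\varepsilon+O(\varepsilon^2)$. For $0<j<J$,

$$\psi_j=(1+\beta)a^{-j/2}\big(r+r^{-1}-a^{1/2}-a^{-1/2}\big)=(1+\beta)^2\varepsilon^2e^{\beta j\varepsilon/2}+O(\varepsilon^3).$$

Also $\psi_J=O(\varepsilon^2)$, since $\kappa_{J+1}$ differs from $1+\beta-\beta y^{J+1}$ by $\beta s(y-1)^2/y$. Hence, uniformly in $\xi$,

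$$\varepsilon^{-1}\hat\psi(\xi)=\beta+2(1+\beta)^2\varepsilon\sum_{j=1}^Je^{\beta j\varepsilon/2}\cos j\xi+O(\varepsilon). \tag{3.6}$$

On $[0,\pi]$ we have

$$\sum_{j=1}^J\cos j\xi=\frac{\sin((J+\frac12)\xi)}{2\sin(\xi/2)}-\frac12\ge-\frac J4-O(\sqrt J).$$

To see this, use $\sin x\ge-x/4$ $(x\ge0)$ when $\xi\le J^{-1/2}$, and $\sin x\ge-1$ otherwise.

Now replace the exponential in (3.6) by $H=e^{\beta\tau/4}$. The error is controlled by

$$\int_0^\tau|e^{\beta x/2}-H|\,dx=\frac2\beta(H-1)^2\le\frac{H^2\beta\tau^2}8,$$

and we obtain

$$\varepsilon^{-1}\hat\psi(\xi)\ge\beta-(1+\beta)^2\tau\Big(\frac H2+\frac{H^2\beta\tau}4\Big)-o(1).$$

With $X=(1+\beta)^2\ge3.24$, the quantity $(1+\beta)^2\tau=-X\ln(1-1/X)$ decreases in $X$ and is less than $1.2$. Thus $\beta\tau<0.3$ and $H<1.08$. The right side is at least $\beta-0.76-o(1)$, which is positive for large $J$. □

The second template attains the order in Theorem 2. It turns a vector through a right angle with little loss of norm, a device familiar from divergent products of projections [10]. To respect (T2), each move is split into two parts. One part carries the large correlations with later iterates, and the other carries those with earlier iterates. The two parts are ordered in opposite directions by $\succ$.

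**Example 2** For every integer $N\ge100$ there is a $(3N^2,a,1/(3N))$-template with $a\ge1-42/N$ and $v_0\perp v_L$.

*Proof* One stage $v_0,\dots,v_L$ is constructed first and is then repeated.

*The path.* Let $\chi=1/(18N^2)$, and let $\xi_{-1},\xi_0,\dots,\xi_N$ be orthonormal and orthogonal to $\mathbb R^2$. Put

$$p_i=\sqrt{1-\chi}\,\Big(\cos\frac{i_+\pi}N,\ \sin\frac{i_+\pi}N\Big)+\sqrt\chi\,\xi_i,\qquad -1\le i\le N,$$

where $i_+=\max\{i,0\}$. These are linearly independent unit vectors, with $\|p_{-1}-p_0\|=1/(3N)$ and $\langle p_{-1},p_N\rangle=\chi-1$. For $0\le j<N$, the vectors $G_j=p_j-p_{j+1}$ have a common norm $\delta$, and $9\le N^2\delta^2\le10$.

Split $G_j=X_j+Y_j$, where $X_j$ is the vector in the span of the $p_i$ with

$$\langle p_i,X_j\rangle=\begin{cases}0,&0\le i\le j+1,\\ \langle p_i,G_j\rangle,&\text{otherwise.}\end{cases}$$

Since $\langle p_j,G_j\rangle=-\langle p_{j+1},G_j\rangle=\delta^2/2$, it follows that

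$$|\langle p_i,X_j\rangle|,\ |\langle p_i,Y_j\rangle|\le\delta\ \text{ for all }i,\qquad|\langle p_i,Y_j\rangle|\le\frac{\delta^2}2\ \text{ if }i=-1\text{ or }i\ge j. \tag{3.7}$$

Let $M$ be a large integer. All limits below are for $M\to\infty$ with $N$ fixed. Start with $y_0=p_{-1}$ and $y_1=p_0$. For $j=0,\dots,N-1$, pass from $p_j$ to $p_{j+1}$ by subtracting $X_j/M$ and $Y_j/M$ alternately, $M$ times each. This gives points $y_0,\dots,y_L$, with $L=2NM+1$ and $y_L=p_N$.

Write $\partial_l=y_l-y_{l+1}$. Odd steps $l$ have $\partial_l=X_j/M$, and even steps $l\ge2$ have $\partial_l=Y_j/M$. For odd $k$, the point $y_k$ lies on the current segment $[p_j,p_{j+1}]$. For even $k\ge2$, it lies within $O(1/M)$ of that segment.

*One stage.* Put

$$h_0=N^{-1/2},\qquad h_l=\delta\sqrt{2/M}\quad(l\ge1),\qquad c_l=\langle y_{l+1},\partial_l\rangle.$$

With new orthonormal vectors $e_*,e_0,\dots,e_{L-1}$ and a number $\zeta>0$, define

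$$v_k=y_k+\zeta e_*+\sum_{l=0}^{L-1}\Big(h_l\mathbf 1_{k\le l}-\frac{c_l}{h_l}\Big)e_l,\qquad0\le k\le L.$$

Then $D_l=\partial_l+h_le_l$, the vectors $v_0,\dots,v_L$ are linearly independent, and

$$\langle v_k,D_l\rangle=\langle y_k-y_{l+1},\partial_l\rangle+h_l^2\mathbf 1_{k\le l}. \tag{3.8}$$

In particular, (T1) holds.

We have $|c_0|=\chi$, while $|c_l|\le(\delta^2/2+o(1))/M$ for $l\ge1$. So $|c_l|\le h_l^2$ for large $M$. Also $\sum_lh_l^2=1/N+4N\delta^2\le41/N$. In the identity

$$\langle v_0,v_L\rangle=\zeta^2+\chi-1+\sum_l\Big(\frac{c_l^2}{h_l^2}-c_l\Big),$$

the sum is therefore at most $82/N<1-\chi$. Choose $\zeta>0$ so that $v_0\perp v_L$. For large $M$,

$$\|v_0\|^2-\|v_L\|^2=\sum_l\big(h_l^2+\|\partial_l\|^2\big)\le\frac{42}N .$$

As $\|v_0\|\ge1$, the number $a=\|v_L\|^2/\|v_0\|^2$ lies in $[1-42/N,1)$.

Let $m_{kl}=\langle v_k,D_l\rangle/\|D_l\|^2$. For large $M$, (3.8) and $\|D_l\|^2\ge h_l^2$ give the following four facts.

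- (a) $|m_{k0}|\le1$ for all $k$. Indeed, $m_{00}=1$ and $\|y_k-y_1\|\|\partial_0\|\le1/N=h_0^2$.
- (b) $|m_{kl}|\le1+1/\delta+o(1)\le N$ for all $k$ and all $l\ge1$, by the first part of (3.7).
- (c) $m_{kl}=1$ if $k<l$ are both odd. Indeed, $\langle y_k,\partial_l\rangle=0=\langle y_l,\partial_l\rangle$ by the definition of $X_j$.
- (d) If $l\ge2$ is even, then $|m_{kl}|\le1$ for $k>l$, and $|m_{0l}|\le2$. Indeed, in these cases the second part of (3.7) gives $|\langle y_k-y_{l+1},\partial_l\rangle|\le(\delta^2+o(1))/M\le h_l^2$.

Fix such an $M$ and rescale so that $\|v_0\|=1$, which leaves $m_{kl}$ unchanged. Set $\theta_k=N$ for even $k\ge2$, and $\theta_k=1$ otherwise. Order the steps by

$$0\succ L-2\succ L-4\succ\dots\succ3\succ1\succ2\succ4\succ\dots\succ L-1 .$$

Recall that $\langle v_k,d_l\rangle=\theta_lm_{kl}$. If $l\succ k$, then $|\langle v_k,d_l\rangle|\le\theta_k$. This follows from (a) if $l=0$, from (c) if both indices are odd, from (b) if $l$ is odd and $k$ is even, and from (d) if both are even and positive. Facts (a), (b) and (d) also give, for all $k$ and $l$,

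$$|\langle v_k,d_l\rangle|\le N^2,\qquad|\langle v_0,d_l\rangle|\le2N,\qquad|\langle v_L,d_l\rangle|\le N. \tag{3.9}$$

*Repetition.* Write $V=\operatorname{span}\{v_0,\dots,v_L\}$, and let $V'$ be the orthogonal complement of $v_0,v_L$ in $V$. Take orthonormal vectors $o_0,o_1,\dots$ and copies $V_0',V_1',\dots$ of $V'$, orthogonal to each other and to all $o_j$. Let $U_j$ be an isometry on $V$ with $U_jv_0=o_j$, $U_jv_L=\sqrt a\,o_{j+1}$ and $U_jV'=V_j'$. Identify $V$ with $U_0V$.

With $q=1/(3N)$, define stage $j$ by

$$v_{jL+k}=a^{j/2}U_jv_k,\qquad\theta_{jL+k}=q^j\theta_k,\qquad0\le k<L.$$

Then $d_{jL+l}=q^ja^{-j/2}U_jd_l$. Keep the order $\succ$ inside each stage, and let later stages come before earlier ones. Conditions (T1) and (T4) hold, and so does (T2) within each stage.

Non-adjacent stages are orthogonal, and stages $j$ and $j+1$ interact only through $o_{j+1}$. Hence (3.9) and $a>4/9$ yield, for $0\le k,l<L$,

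$$|\langle v_{jL+k},d_{(j+1)L+l}\rangle|\le\frac{2Nq^{j+1}}{\sqrt a}\le q^j,\qquad|\langle v_{(j+1)L+k},d_{jL+l}\rangle|\le Nq^j=3N^2q^{j+1}.$$

This proves (T2) with $\Lambda=3N^2$.

The first part of (T3) holds because $v_k\perp v_0$ for $k\ge L$. For the second part, let $v_0^*,\dots,v_L^*$ be the basis of $V$ dual to $v_0,\dots,v_L$. To $v_{jL+k}$ associate the vector $U_jv_k^*$, except when $k=0$ and $j\ge1$, where we take $U_jv_0^*+\sqrt a\,U_{j-1}v_L^*-o_j$. These vectors have bounded norms. Each has inner product $a^{j/2}$ with its own template vector and is orthogonal to all the others. The distance in (T3) is thus at least a fixed multiple of $a^{j/2}$, while $\theta_{jL+k}\le Nq^j\le Na^{j/2}$. □

The main result follows by combining Theorems 2 and 3 with the two examples.

**Theorem 4** *There is an absolute constant $C_0$ such that, for every $\rho\in(0,1)$,*

$$\frac{\rho^{1/4}}{5\ln(e/\rho)}\le\alpha(\rho)\le\frac{C_0\,\rho^{1/4}}{\ln(e/\rho)}. \tag{3.10}$$

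*Moreover, $\alpha(\rho)<\alpha_{MP}$ for every $\rho\in(0,1)$, and $0.261<\alpha(1/2)<0.304$.*

*Proof* Theorem 2 gives $\alpha(\rho)\ge1/(1+2\gamma)$. With $\nu=\rho^{-1/4}\ge1$,

$$1+2\gamma\le\nu+14\nu\ln(9\nu/7)\le5\nu\ln(e/\rho),$$

which proves the left inequality in (3.10). For $\rho=1/2$, the bound $\gamma\le\sqrt2$ gives $\alpha(1/2)>0.261$.

By Example 1 and Theorem 3,

$$\alpha(\rho)\le\frac\beta{2+\beta}\qquad\text{whenever }\beta\ge0.8\text{ and }\Lambda(\beta)<\rho^{-1/2}.$$

Equation (1.2) says that $\Lambda(\beta_1)=1$. By continuity, some $\beta\in(1,\beta_1)$ is admissible, so $\alpha(\rho)<\alpha_{MP}$. Since $\Lambda(0.87)=1.406\ldots<\sqrt2$, we also get $\alpha(1/2)\le0.87/2.87<0.304$.

For $\rho\le200^{-4}$, use Example 2 with $N=\lfloor\nu/2\rfloor\ge100$. Then $\rho(3N^2)^2\le9/16<1$ and $\nu\le2.02N$. Furthermore, $\ln(1/a)\le73/N$ and $a/q^2\ge5N^2\ge\rho^{-1/2}$. Theorem 3 gives

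$$\alpha(\rho)\le\frac{300\,\rho^{1/4}}{\ln(1/\rho)}.$$

For $\rho>200^{-4}$, the right inequality in (3.10) follows from $\alpha(\rho)<1$ by enlarging $C_0$. □

**Remark 3** The order $\rho^{-1/4}$ in Theorem 1 is also optimal. For $\rho\le200^{-4}$ and $N$ as above, Example 2 has

$$\frac{\|v_0-v_L\|^2}{\|v_0\|^2-\|v_L\|^2}\ge\frac N{42}>\frac{\rho^{-1/4}}{100}.$$

In the proof of Theorem 3, $z^{(0)}=v_0$ and $z^{(L)}\to v_L$ as $Q\to\infty$. So the constant $6$ in (2.4) cannot be replaced by $1/100$.

**Remark 4** Although $\alpha(\rho)\to0$ as $\rho\to0$, the formal choice $\rho=0$ is steepest descent, for which $E_k=O(1/k)$. Indeed, in the notation of Sect. 2, $u_k=Aw_k$ with $w_0=x_{LS}$ and $w_{k+1}=w_k-t_kA^Tu_k$. The step size satisfies $t_k\le a_k/\|A^Tu_k\|^2$ by the Cauchy–Schwarz inequality, so $\|w_k\|$ does not increase. Hence

$$s_k\ge\frac{\|A^Tu_k\|^2}{\|A\|_F^2}\ge\frac{a_k^2}{\|A\|_F^2\|x_{LS}\|^2}.$$

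Thus an arbitrarily small positive threshold changes the worst-case exponent.

## 4 Conclusions

For $0<\rho<1$, the best convergence exponent that the column iteration of the GBEK method can guarantee in terms of $\|A\|_F\|x_{LS}\|$ has order $\rho^{1/4}/\ln(e/\rho)$. For small $\rho$, averaging over the whole block is therefore much better in the worst case than choosing an arbitrary column from it. For every $\rho<1$, it is strictly worse than choosing the farthest column. The lower bounds pass to the solution iterates in the sense of Theorem 3(ii), and the same problems are solved at a uniform linear rate by the REK method.

The constants in (3.10) have not been optimized, and the fourth-root estimate improves on the weak greedy estimate only for small $\rho$. The exact value of $\alpha(\rho)$, including $\alpha(1/2)$, is not determined here.
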